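# An Additive Approximation Scheme for the Constrained Minimum Base Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a matroid on $n$ elements, given by an independence oracle, in which every element has a nonnegative weight and length. Let $W$ be the least weight of a base of length at most $L$. Ravi and Goemans showed how to find a base of weight at most $W$ and length at most $L+l_{max}$, where $l_{max}$ is the largest length of an element. We ask whether the budget can be met to within a small fraction of one element. For any $0<\epsilon\le1$ and integer $k\ge1$, we give a randomized algorithm that finds a base of length at most $L+\epsilon\, l_{max}$ and weight at most $W+2^{-k}w_{max}$ in time $n^{O(1/\epsilon)}2^{\mathrm{poly}(k/\epsilon)}$. Guarantees of this kind were known for graphic and linear matroids, through determinants. Our algorithm applies to every matroid. It replaces the Lagrange multiplier by a nonlinear function of the length difference of a swap.

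**Keywords**: Additive approximation, matroids, Lagrangean relaxation, greedy algorithm.

## 1 Introduction

Let $M$ be a matroid on a set $E$ of $n$ elements, with nonnegative rational weights $w_e$ and lengths $l_e$. Write $w_{max}$ and $l_{max}$ for their largest values. The *constrained minimum base problem* asks for a base of minimum weight among those of length at most a budget $L$. We assume that such a base exists and call its weight $W$.

Ravi and Goemans [13] dualize the budget and walk, one swap at a time, through the optimum bases of the relaxation. This gives weight at most $W$ and length at most $L+l_{max}$. They then obtain length $(1+\epsilon)L$ by guessing the elements longer than $\epsilon L$. The guessing helps only when a single element takes up a noticeable part of the budget. When the rank is large and the lengths are comparable, there is nothing to guess and the error is still $l_{max}$.

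Can the additive error itself be reduced? We show that it can, at the price of an exponentially small error in the weight.

**Theorem 1.1** For any $0<\epsilon\le1$ and integer $k\ge1$, there is a randomized algorithm that, given a matroid by an independence oracle, outputs a base of length at most $L+\epsilon\,l_{max}$. With probability at least $2/3$, its weight is at most $W+2^{-k}w_{max}$. The running time is $n^{O(1/\epsilon)}2^{\mathrm{poly}(k/\epsilon)}$.

Running times omit a factor polynomial in the size of the input. No attempt has been made to optimize constants.

With $k=\lceil\log_2(2/\epsilon)\rceil$, this is a polynomial-time scheme with errors $\epsilon\,l_{max}$ and $\epsilon\,w_{max}$. For integer weights, any $k>\log_2 w_{max}$ gives weight at most $W$. For fixed $\epsilon$ the time is then quasi-polynomial in $w_{max}$. We do not know whether weight at most $W$ can be reached in polynomial time for arbitrary weights.

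The theorem also yields a base whose length is as close as possible to a given target, up to $2\epsilon\,l_{max}$. To see this, put $w_e=l_{max}-l_e$, take $k$ as in the scheme above, and try each multiple of $\epsilon\,l_{max}$ as the budget.

The dependence on $1/\epsilon$ cannot be polynomial, by a construction of Doron-Arad, Kulik and Shachnai [5]. Take lengths $1,\dots,n$ and weights $n-l_e$, and let $L$ be the most frequent length of an $n/2$-set. No two $n/2$-sets of length $L$ differ by one swap. Hence removing all but one of them from the bases of the uniform matroid leaves a matroid. If $\epsilon$ and $2^{-k}$ are below $1/n$, the algorithm must find the exception, which takes $2^{\Omega(n)}$ queries.

### Related work

Hassin and Levin [8] gave an efficient multiplicative scheme for spanning trees. Doron-Arad, Shachnai and Shmerler [6] extended it to all matroids. These schemes group similar elements into classes, guess how many to take from each class, and round by an exchange that touches each class at most once. The error is bounded by the sum of the widths of the classes used. This is small relative to the total, but it can be as large as the largest element. To reach our guarantee, such a scheme would need relative error about $\epsilon/n$, and hence exponential time. Additive rounding theorems for several budgets, such as that of Bérczi, Liu, Reis and Tarnawski [2], lose at least the largest coefficient.

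For graphic matroids, and for linear matroids with a given representation, determinants give pseudopolynomial algorithms [1, 3, 9]. After rounding the data, these achieve the errors of Theorem 1.1 in time polynomial in $n$, $1/\epsilon$ and $2^k$. Our contribution therefore concerns general matroids, where no pseudopolynomial algorithm exists [5].

For general matroids, the closest results are those of Eisenbrand, Rohwedder and Węgrzycki [7] and of Liu, Oki and Xu [11]. The former find a base of prescribed length when the lengths are small integers. The latter find a cheapest base with a prescribed label in a small group. Both show that a solution lies within a bounded number of swaps of a known base. This fails for arbitrary lengths, since one long swap may have to be offset by $\Omega(n)$ tiny ones. Rounding the lengths to small integers loses $\Omega(n\,l_{max})$. We are not aware of an earlier polynomial-time algorithm for general matroids with errors $\epsilon\,l_{max}$ and $\epsilon\,w_{max}$.

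Several ingredients below are borrowed. Rounding with fixed class counts comes from [8]. Randomly shifted cost levels are standard; see Singer and Thiery [14] for a use in matroid local search. The geometric perturbation follows Kalai and Vempala [10]. Section 4 is in the spirit of the representative sets of [4].

Section 2 treats the relaxation and some facts about greedy bases. Section 3 shows how to pass from a base within $N$ swaps of a good solution to one within $N^{0.98}$ swaps. Section 4 keeps the ground set small, and Section 5 iterates the two steps.

## 2 Lagrangean relaxation and greedy bases

We may assume that $1/\epsilon$ is an integer, that $l_{max}=1$ and that $w_{max}>0$. By a perturbation of total size at most $2^{-k-1}w_{max}$, we may also assume that the differences $w_b-w_a$, for $a\ne b$, are all distinct. For bases $A,B$ we write $d(A,B)=|B\setminus A|$.

### 2.1 Normalizing the multiplier

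The algorithm of [13, Sections 3 and 4] computes a multiplier $z\ge0$. If $z=0$, it solves the problem exactly. Otherwise it finds bases $T,T'$ that minimize $w+zl$ and satisfy
$$d(T,T')\le1,\qquad l(T)\le L\le l(T'),\qquad w(T')\le W.$$
If $l(T')-l(T)\le\epsilon$, we output $T'$. If not, then $z=(w(T)-w(T'))/(l(T')-l(T))\le w_{max}/\epsilon$.

In this last case we divide the weights by $z$. Put $c=w+l$, and let $c_0$ be the minimum of $c$ over the bases. An optimum solution $B^*$ satisfies
$$c(B^*)\le w(T)+L\le c_0+1. \tag{1}$$

### 2.2 Capacities

Fix integer *levels* $\kappa_e$. The *greedy base* for a cost $f$ is obtained by scanning the elements by increasing level, then cost, then index. We use the following standard facts [12].

- (G1) An element is in the greedy base exactly when its predecessors do not span it. The complement of the greedy base is the greedy base of the dual matroid for the reverse order.
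- (G2) Moving one element earlier (later) in the order changes the greedy base by at most one swap, in which that element enters (leaves).
- (G3) Lowering costs on a set $Y$ and raising costs off $Y$ cannot decrease the number of greedy elements in $Y$. This follows from (G2).

The *defect* of a base $B$ is the excess of $\kappa(B)$ over the least total level of a base. A *swap from $I$ to $J$* replaces $B$ by a base $B-a+b$ with $a\in B\cap I$ and $b\in J\setminus B$. It is *level* if $\kappa_a=\kappa_b$.

For a cost $f$, sets $I,J$ and a number $\mu$, order $E$ in three blocks. First comes $B\setminus I$. Next comes $(B\cap I)\cup(J\setminus B)$, sorted as above after subtracting $\mu$ from the costs on $J\setminus B$. The remaining elements come last. The *capacity* $\mathrm{cap}_B(I,J,\mu)$ is the number of elements outside $B$ that the greedy algorithm selects in this order. They all lie in $J\setminus B$.

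**Lemma 2.1**

(a) One swap in $B$ changes $\mathrm{cap}_B(I,J,\mu)$ by at most 3.

(b) If $\mathrm{cap}_B(I,J,\mu)$ exceeds the defect of $B$, then some level swap from $I$ to $J$ has $f_b-f_a\le\mu$.

(c) Partition $E$ into classes. Let $G$ be the greedy base after adding $\pi_I$ to the costs on each class $I$ and subtracting $t$ from the costs on $B$. Then, for every class $J$,
$$|J\cap G\setminus B|\le\sum_I\mathrm{cap}_B(I,J,\pi_I-\pi_J-t),\qquad |J\cap B\setminus G|\le\sum_I\mathrm{cap}_B(J,I,\pi_J-\pi_I-t).$$

**Proof:** (a) Two elements move in the order, so the greedy base changes by at most two swaps. The base $B$ changes by one.

For the other parts, let $G$ be the greedy base of any order and let $Y\subseteq G\setminus B$. Run on $B\cup Y$, the greedy algorithm keeps all of $Y$. It therefore rejects a set $X\subseteq B\setminus G$ with $|X|=|Y|$. Each $a\in X$ is spanned by its predecessors in $B\cup Y$.

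(b) Use the order defining the capacity. Since $B-a$ does not span $a$, each $a\in X$ has a predecessor $b\in Y$ for which $B-a+b$ is a base. This holds for every $Y$, so Hall's theorem matches $G\setminus B$ to $B\setminus G$ by such pairs. Each pair has $\kappa_a\ge\kappa_b$. The differences sum to $\kappa(B)-\kappa(G)$, which is at most the defect. So some pair is level, and it has $f_b-\mu\le f_a$.

(c) Take $Y=J\cap G\setminus B$ and $a\in X\cap I$. The predecessors of $a$ in $B\cup Y$ also precede it in the order defining $\mathrm{cap}_B(I,J,\pi_I-\pi_J-t)$. Hence $a$ is rejected there too, and $|X\cap I|$ is at most that capacity. Summing over $I$ gives the first inequality. The second is the first for the dual matroid, the base $E\setminus B$ and the reverse order. By (G1), the dual capacity from $I$ to $J$ is the original capacity from $J$ to $I$. $\square$

## 3 The main algorithm

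The following theorem is the main step. Here $C$ is a sufficiently large absolute constant, lengths lie in $[0,1]$, and $c_0$ refers to the matroid at hand.

**Theorem 3.1** Let $K=1/\rho\ge100$ be an integer and let $N\ge(Ck/\rho)^{100}$. Given a matroid with at most $N^4$ elements and a base $A$, one can compute in time $N^{O(K)}$ a random list of bases with the following property. Fix any base $B_0$ with $d(A,B_0)\le N$ and $c(B_0)\le c_0+2$. With probability at least $1-\rho$, there are a base $B$ and a listed base $A'$ such that
$$d(A',B)\le N^{0.98},\qquad l(B)\le l(B_0)+45\rho,\qquad w(B)\le w(B_0)+2^{-k}\rho.$$

A Lagrange multiplier charges a swap a linear function of its length difference. We add an odd step function of that difference. The resulting comparisons between elements need not be transitive. However, comparisons against the elements of one narrow length class still come from a linear order. So we run the greedy algorithm once for each class and combine the answers.

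### 3.1 High-level algorithm

Put
$$R=\lceil N^{2/19}\rceil,\qquad \nu=R^{-2},\qquad \eta=R^{-9},\qquad \theta=R^{-11},\qquad h=\lceil R^{5/4}\rceil.$$
Then $N\le R^{9.5}$ and $CkK\le R^{1/10}$. We use freely that $R$ is large.

The *type* of an element is $q_e=\lfloor l_e/\rho\rfloor$. A *class* consists of the elements of one type inside $A$, or of one type outside $A$. There are at most $2K+2$ classes, and $q(J)$ denotes the type of class $J$.

Draw independent integers $g_e\ge0$ with $\Pr[g_e=j]$ proportional to $(1+1/R)^{-j}$. Give up if some $g_e$ exceeds $h/2$. This has probability at most $N^4(1+1/R)^{-h/2}\le\rho/2$. Define the *price* of a base $S$ as
$$p(S)=\theta\sum_{e\in S\triangle A}(h-g_e),$$
and let $l'=l+p$ and $c'=c+p$. Up to an additive constant, $l'$ is linear. Its coefficients are $l_e+\theta(h-g_e)$ off $A$ and $l_e-\theta(h-g_e)$ on $A$.

A *rule* consists of:

- levels $\kappa_e=\lfloor c_e/\eta+\omega\rfloor$, for some $\omega\in[0,1)$;
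- an integer power $\lambda$ of $1+\theta$ with $|\ln\lambda|\le7R$;
- multiples $\mu_{-K},\dots,\mu_K$ of $\theta$ with $\mu_{-d}=-\mu_d$, each within distance 1 of $(w_b-w_a)/\lambda+l_b-l_a$ for some $a,b\in E$, possibly equal.

There are $N^{O(K)}$ rules, and they do not depend on $g$.

For each rule, put $f=w/\lambda+l'$. For each class $J$, put
$$f^J_e=f_e+\mu_{q(J)-q_e}.$$
Let $G_J$ be the greedy base for $f^J+2\theta\mathbf 1_J$ if $J$ is outside $A$, and for $f^J-2\theta\mathbf 1_J$ if $J$ is inside $A$. Add to the list a base that has as many elements as possible in
$$U=\bigcup_J(G_J\cap J).$$

This completes the algorithm. The objects defined in the rest of the section are used only in the analysis.

### 3.2 Choosing the base $B$

Assume that all $g_e\le h/2$. Then prices are nonnegative and $p(B_0)\le2N\theta h\le\rho$.

Let $\psi$ be the odd function with
$$\psi(y)=\min(Ry,\nu)\ \text{ for }0\le y\le21\rho,\qquad \psi(y)=\nu+R(y-21\rho)\ \text{ for }y\ge21\rho.$$
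It is $R$-Lipschitz, and $|\psi(y)|\ge\nu$ whenever $|y|\ge\rho$. Put
$$\Phi(y)=\int_{-\infty}^y e^{\psi},\qquad y(S)=l'(S)-l'(B_0)-22\rho.$$
Let $B$ be a base minimizing $\Psi(S)=w(S)+\Phi(y(S))$.

**Lemma 3.2** The base $B$ satisfies the length and weight bounds of Theorem 3.1. Moreover, $|y(B)|\le4$ and $c'(B)\le c_0+3$.

**Proof:** We have $\Phi(y(B_0))\le e^{-R\rho}\le2^{-k}\rho$. Since $\Phi>0$, the weight bound follows.

From $c'(B)\ge c_0\ge c'(B_0)-2-\rho$ we get $w(B)+y(B)\ge w(B_0)-3$. Together with $\Psi(B)\le\Psi(B_0)$, this gives $0<\Phi(y(B))\le y(B)+4$. For $y\ge22\rho$, however,
$$\Phi(y)-y\ge\int_0^y(e^\psi-1)\ge R\rho^2/2>4.$$
So $-4\le y(B)\le22\rho$. Hence $l'(B)\le l'(B_0)+44\rho\le l(B_0)+45\rho$, and the remaining claims follow. $\square$

Since $c(B)\ge c_0$, we have $p(B)\le3$, and so
$$|B\triangle A|\le6/(\theta h)\le6R^{9.75}. \tag{2}$$
A base minimizing $c$ also minimizes $\kappa$, for every $\omega$. For uniformly random $\omega$, the expected defect of $B$ is therefore $(c(B)-c_0)/\eta$. We fix levels for which the defect of $B$ is at most $3R^9$.

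### 3.3 A rule that $B$ almost obeys

A *move* is a level swap from a class $I$ to a class $J$, followed by a level swap from a class $I'$ to a class $J'$, where $q(J)-q(I)=q(I')-q(J')$. A move changes $l$ by at most $2\rho$, $c$ by at most $2\eta$, and $p$ by at most $4\theta h\le\eta$. Thus its changes $v$ in $l'$ and $\gamma$ in $c'$ satisfy
$$|v|\le3\rho,\qquad|\gamma|\le3\eta. \tag{3}$$
A *run* is a sequence of moves that starts at $B$ and uses the same $(I,J,I',J')$ throughout.

**Lemma 3.3** There is $\lambda_0$ with $|\ln\lambda_0|\le6R$ such that no run consists of $R^9$ moves that each decrease $w+\lambda_0l'$ by at least $\lambda_0\theta$.

**Proof:** *Case 1: $|y(B)|>4\rho$.* Let $\lambda_0=e^{\psi(y(B))}$. We show that not even one such move exists at $B$.

Suppose one does. Let $\sigma$ be the average of $e^\psi$ between $y(B)$ and $y(B)+v$, with $\sigma=\lambda_0$ if $v=0$. The move changes $w$ by $\gamma-v$. Our supposition and the minimality of $B$ give
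$$\gamma+(\lambda_0-1)v\le-\lambda_0\theta,\qquad\gamma+(\sigma-1)v\ge0.$$
The interval from $y(B)$ to $y(B)+v$ avoids $(-\rho,\rho)$. So $\lambda_0-1$ and $\sigma-1$ have the same sign, and both have absolute value at least $\nu/2$. As $-\gamma$ lies between $(\lambda_0-1)v$ and $(\sigma-1)v$, we get $|v|\le2|\gamma|/\nu\le6R^{-7}$.

Now subtract the two inequalities and use the Lipschitz bound on $\psi$:
$$\lambda_0\theta\le(\sigma-\lambda_0)v\le2\lambda_0Rv^2\le72\lambda_0R^{-13}.$$
This contradicts $\theta=R^{-11}$.

*Case 2: $|y(B)|\le4\rho$.* For each run, including the empty one, record its total changes $(v,\gamma)$ in $l'$ and $c'$. Let $Q$ be the convex hull of these points in the plane. Put $\zeta=40\nu\rho$. We claim that $Q$ avoids the open set
$$H=\{(v,\gamma):|v|<\rho,\ \gamma<-\zeta\}.$$

Otherwise $H$ contains a point of the lower boundary of $Q$. That point is a convex combination, with coefficients $a_1,a_2$, of the points of two runs. Say run $i$ has $r_i$ moves and ends at $S_i$. Round $a_i$ down to a multiple of $1/r_i$, or to zero if $r_i=0$, and put
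$$x=\mathbf 1_B+\sum_{i=1,2}a_i(\mathbf 1_{S_i}-\mathbf 1_B).$$
This point lies in the base polytope, has an integer sum on every class, and agrees with $\mathbf 1_B$ outside at most eight classes. By (3),
$$|l'(x)-l'(B)|\le7\rho,\qquad c'(x)<c'(B)-\zeta+6\eta.$$

Let $\Pi$ be the set of points of the base polytope that agree with $x$ outside these classes and have the same class sums. By the matroid intersection theorem [12], the vertices of $\Pi$ are bases. The minimum of $c'$ over $\Pi\cap\{l'=l'(x)\}$ is attained on an edge of $\Pi$, or at a vertex, which we treat as a degenerate edge.

This edge is cut out by at most eight equations from a face of the base polytope of dimension at most 9. That face is itself the base polytope of a matroid. In it, two bases at distance $r$ give $r$ disjoint swaps, and so $r$ independent directions. Hence the ends of the edge are at most 9 swaps apart. They have equal class counts, so their values of $l'$ differ by at most $9\rho+18\theta h\le10\rho$.

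One end $S$ therefore has $|l'(S)-l'(B)|\le17\rho$ and $c'(S)\le c'(x)$. Since $|e^\psi-1|\le2\nu$ on $[-21\rho,21\rho]$,
$$\Psi(S)-\Psi(B)\le-\zeta+6\eta+34\nu\rho<0.$$
This contradiction proves the claim.

Separate $Q$ from $H$ by a line. Because $Q$ contains the origin, the line is not vertical. It has the form $\gamma+\beta v=-\zeta'$ with $0\le\zeta'\le\zeta-|\beta|\rho$. In particular $|\beta|\le40\nu$.

Put $\lambda_0=1+\beta\ge1/2$. No run decreases $w+\lambda_0l'=c'+\beta l'$ by more than $\zeta$. A run as in the statement would decrease it by at least $R^9\theta/2=\nu/2>\zeta$. $\square$

**Lemma 3.4** There is a rule such that, for its levels and its cost $f$, all classes $I,J$ satisfy
$$\mathrm{cap}_B\big(I,J,\mu_{q(J)-q(I)}-2\theta\big)\le9R^9.$$

**Proof:** Use the levels fixed above and a power $\lambda$ of $1+\theta$ in $[\lambda_0,(1+\theta)\lambda_0]$. Let $\alpha_d$ be the least multiple of $\theta$ for which $\mathrm{cap}_B(I,J,\alpha_d)>9R^9$ holds for some classes with $q(J)-q(I)=d$. Put $\alpha_d=\infty$ if there is none. Such multiples are bounded below, by Lemma 2.1(b).

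Suppose that $\alpha_d+\alpha_{-d}\le-2\theta$. Apply Lemma 2.1(b) alternately to the two pairs of classes that witness $\alpha_d$ and $\alpha_{-d}$. Level swaps preserve the defect. By Lemma 2.1(a), both capacities stay above $3R^9$ for $2R^9$ swaps.

We thus obtain a run of $R^9$ moves, each decreasing $w+\lambda l'$ by at least $2\lambda\theta$. By (3), each decreases $w+\lambda_0l'$ by at least $\lambda_0\theta$. This contradicts Lemma 3.3.

Hence $\alpha_d+\alpha_{-d}\ge-\theta$ for all $d$, and in particular $\alpha_0\ge0$. Put $\mu_0=0$. For $d>0$, let $\mu_d=-\mu_{-d}$ be the first finite number among $\alpha_d,\,-\alpha_{-d},\,0$. Then $\mu_d-2\theta<\alpha_d$ for every $d$, which is the required bound.

Finally, a capacity changes only when $\mu$ crosses some $f_b-f_a$. So every finite $\alpha_d$ is within $\theta+2\theta h<1$ of some $(w_b-w_a)/\lambda+l_b-l_a$, and we have a rule. $\square$

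### 3.4 Near-ties

Lemma 3.4 leaves a margin of $2\theta$. The random prices ensure that this margin affects few elements.

**Lemma 3.5** With probability at least $1-\rho/2$ over $g$, the following holds for every rule and every class $J$ outside $A$ with $|G_J\cap J|\le R^{10}$. If each cost defining $G_J$ is lowered by an amount in $[0,4\theta]$, then the new greedy base $G'$ satisfies $|J\cap G'\setminus G_J|<10R^9$. Simultaneously, the same holds in the dual matroid, with complementary bases, for the classes inside $A$.

**Proof:** Fix a rule, a class $J$ outside $A$, and an integer $0\le j\le R^{10}$. Write $F(g)=G_J\cap J$, $m=R^2$ and $u=10R^9$. Let $\mathcal E$ be the event that $|F(g)|=j$ and that some such $G'$ contains a set $Y$ of $u$ elements of $J\setminus F(g)$.

Adding 4 to $g_e$ lowers the cost of $e\in J$ by $4\theta$. Say that an $m$-set $S\subseteq J$ *wins* if $S\subseteq F(g+4\cdot\mathbf 1_S)$.

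Assume $\mathcal E$, and take $Y'\subseteq Y$ with $|Y'|\le m$. Comparing with $G'$ and using (G3), we see that $F(g+4\cdot\mathbf 1_{Y'})$ contains $Y'$. By (G2), it also keeps at least $j-m$ elements of $F(g)$. By (G3) again, adding any $m-|Y'|$ of these to $Y'$ gives a winning set. By Vandermonde's identity, at least $\binom{u+j-m}{m}$ sets win. Each has $|F(g+4\cdot\mathbf 1_S)|\le j+m$.

Any value of $g$ is $(1+1/R)^{4m}$ times as likely as its shift by $4\cdot\mathbf 1_S$. Therefore
$$\Pr[\mathcal E]\binom{u+j-m}{m}\le\Big(1+\frac1R\Big)^{4m}\sum_S\Pr\big[S\subseteq F(g),\ |F(g)|\le j+m\big]\le\Big(1+\frac1R\Big)^{4m}\binom{j+m}{m}.$$
Since $(u+j-m)/(j+m)\ge1+9/R\ge(1+1/R)^5$, we get $\Pr[\mathcal E]\le(1+1/R)^{-m}\le2^{-R}$.

For a class inside $A$, increasing $g_e$ lowers the negated cost used in the dual matroid, so the same argument applies. There are $R^{O(K)}$ choices of rule, class and $j$, and $K\le R^{1/10}$. A union bound finishes the proof. $\square$

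### Proof of Theorem 3.1:

With probability at least $1-\rho$, all $g_e\le h/2$ and the conclusion of Lemma 3.5 holds. Take $B$ from Section 3.2 and the rule from Lemma 3.4.

Fix a class $J$, and let $G'$ be the greedy base for $f^J-2\theta\mathbf 1_B$. Apply Lemma 2.1(c) with $\pi_I=\mu_{q(J)-q(I)}$ and $t=2\theta$. Since $\mu$ is odd, Lemma 3.4 bounds every term of both sums. Thus
$$|J\cap(G'\triangle B)|=O(KR^9).$$

Suppose that $J$ is outside $A$. The cost defining $G'$ is that of $G_J$ minus $2\theta(\mathbf 1_J+\mathbf 1_B)$. After adding the constant $2\theta$, it is no larger on $J$ and no smaller off $J$. So (G3) and (2) give
$$|G_J\cap J|\le|G'\cap J|\le|B\triangle A|+O(KR^9)\le R^{10}.$$
By the first of these inequalities and Lemma 3.5,
$$|J\cap G_J\setminus G'|\le|J\cap G'\setminus G_J|<10R^9.$$
Hence $|J\cap(G_J\triangle B)|=O(KR^9)$. For $J$ inside $A$, the same argument applies in the dual matroid to the complements of $A$, $B$, $G_J$ and $G'$.

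Summing over the classes gives $|U\triangle B|=O(K^2R^9)=O(R^{9.2})$, which is at most $N^{0.98}$. The listed base $A'$ is at least as close to $U$ as $B$ is, so $d(A',B)\le|U\triangle B|$. Lemma 3.2 gives the bounds on length and weight. $\square$

## 4 Pruning the ground set

Theorem 3.1 needs a ground set of size polynomial in $N$. We obtain one without any loss in weight.

**Lemma 4.1** Given a base $A$, an integer $N\ge1$ and $0<\rho\le1$, one can find in polynomial time a set $Z$ of $O(N^3/\rho^2)$ elements with the following property. For every base $B_0$ with $d(A,B_0)\le N$, there is a base $B$ with
$$B\triangle A\subseteq Z,\qquad d(A,B)\le N,\qquad w(B)\le w(B_0),\qquad l(B)\le l(B_0)+2\rho.$$

**Proof:** Partition $E$ into $O(N/\rho)$ classes according to $\lfloor Nl_e/\rho\rfloor$ and membership in $A$. Let $B$ be a lightest base with the same class counts as $B_0$. In each class, $B\triangle A$ and $B_0\triangle A$ have equally many elements. This gives the last three properties. It remains to construct $Z$ without knowing $B$.

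Use the cost $w$ and set all levels to zero, so that every defect is zero. Fix a class $J$ outside $A$ and put $\pi_J=0$.

For each other class $I$, let $\mu$ increase from $-\infty$. The capacity $\mathrm{cap}_A(I,J,\mu)$ starts at zero. It changes by at most one at a time, because the weight differences are distinct. If it reaches $3N+4$, let $\pi_I$ be a value of $\mu$ at which it equals $3N+4$ and which is not a weight difference. Otherwise let $\pi_I$ exceed all weight differences.

Let $G$ be the greedy base for $w+\pi$. As $\mathrm{cap}_A(J,J,0)=0$, Lemma 2.1(c) gives $|G\cap J|=O(N^2/\rho)$.

We claim that $B\cap J\subseteq G$. Suppose that $b\in B\cap J\setminus G$. By (G1), $b$ has a predecessor $a$ for which $B_1=B-b+a$ is a base. If $a$ lies in class $I$, then $w_a+\pi_I<w_b$. The choice of $B$ rules out $I=J$. Since $\pi_I$ is below a weight difference, $\mathrm{cap}_A(I,J,\pi_I)=3N+4$.

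As $d(A,B_1)\le N+1$, Lemma 2.1(a) gives $\mathrm{cap}_{B_1}(I,J,\pi_I)\ge1$. By Lemma 2.1(b), some swap from $I$ to $J$ raises the weight of $B_1$ by at most $\pi_I$. The result has the class counts of $B$ and is lighter, a contradiction.

Put $G\cap J$ into $Z$. For a class $J$ inside $A$, the same construction in the dual matroid with cost $-w$ gives a set of $O(N^2/\rho)$ elements containing $J\setminus B$. Put that set into $Z$ as well. $\square$

## 5 A polynomial-time approximation scheme

The algorithm proceeds in stages $t=1,2,\dots$, with
$$\rho_t=\frac{\epsilon}{100t^2},\qquad N_1=n,\qquad N_{t+1}=\lfloor N_t^{0.98}\rfloor.$$
Each stage receives a minor of $M$ and a base $A$ of that minor. The first stage receives $M$ and any base. A stage does the following.

1. Apply Lemma 4.1 with $N_t$ and $\rho_t$. Contract $A\setminus Z$ and delete the other elements outside $Z$.
2. If $N_t\ge(Ck/\rho_t)^{100}$, then at most $N_t^4$ elements remain. Apply Theorem 3.1, and run stage $t+1$ on each listed base.
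3. Otherwise, enumerate all bases of the minor and restore the contracted elements.

We output the lightest base of length at most $L+\epsilon$ among the enumerated bases and the base $T$ of Section 2.1.

For the guarantee, follow a target base, initially $B^*$. At stage $t$, replace it by the base given by Lemma 4.1 and, in step 2, by the base given by Theorem 3.1. Then follow a branch whose base is within $N_{t+1}$ swaps of the target.

Stage $t$ raises the length of the target by at most $47\rho_t$ and its weight by at most $2^{-k}\rho_t$. We have $\sum_t\rho_t<\epsilon/60$. By (1), the cost of the target therefore stays below $c_0+2$. Passing to a minor only restricts the set of bases, so the hypothesis of Theorem 3.1 holds at every stage.

The failure probability is at most $\sum_t\rho_t<1/60$. If no failure occurs, the final target is enumerated, and its length is at most $L+\epsilon$. In the original units, its weight exceeds the optimum by at most $2^{-k}z\epsilon/60$. Since $z\le w_{max}/\epsilon$, this excess and the initial perturbation together are below $2^{-k}w_{max}$.

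The number of branches is at most
$$\prod_tN_t^{O(1/\rho_t)}\le n^{O\left(\frac1\epsilon\sum_t t^2(0.98)^{t}\right)}=n^{O(1/\epsilon)}.$$
The last stage has $t=O(\log\log n)$, and its minor has $(kt/\epsilon)^{O(1)}$ elements. For any constant $a$,
$$(kt/\epsilon)^a\le(k/\epsilon)^{2a}+t^{2a}=(k/\epsilon)^{2a}+O(\log n).$$
Each enumeration therefore takes time $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$. This proves Theorem 1.1. $\square$
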